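# Global Optimization of Square-Root PCA in Time $\exp(\tilde O(\varepsilon^{-2/5}))$, with a Conditional Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider square-root PCA, the problem of finding a line through the origin that minimizes the sum of the (possibly smoothed) distances to $n$ points in $\mathbb R^d$. Local methods reach stationary points, while the known approximation schemes take time exponential in $1/\varepsilon$. We give a randomized method that finds a $(1+\varepsilon)$-approximate global minimizer in time $\mathrm{poly}(n,d)+\exp(\tilde O(\varepsilon^{-2/5}))$, in real arithmetic with exact eigenvalue and convex programming subroutines. We also show that the exponent $2/5$ cannot be lowered, assuming the conjecture that detecting a spike of strength $\sqrt D\log D$ in a $D\times D\times D$ Gaussian tensor requires time $\exp(D^{1-o(1)})$.

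## 1 Introduction

The subject of this paper is the nonconvex problem

$$\text{(SRPCA)}\qquad \min_{\|x\|=1}\ \sum_{i=1}^n\sqrt{\|\bar a_i\|^2+\mu^2-\langle \bar a_i,x\rangle^2},$$

where $\bar a_1,\dots,\bar a_n\in\mathbb R^d$ are nonzero and $\mu\ge0$ is a smoothing parameter. Beck and Teboulle [2] proposed this robust model under the name *square-root PCA*. They applied randomized coordinate descent to its Toland dual [17] and proved, for $\mu>0$, that accumulation points are almost surely dual-stationary. Their analysis does not bound the gap to the optimal value. For $\mu=0$, the problem is the one-component case of $R_1$-PCA [5], also called $\ell_1$ subspace approximation.

Global guarantees are known at a much higher price. Shyamalkumar and Varadarajan [16] find a $(1+\varepsilon)$-approximate line in time $nd\exp(\tilde O(1/\varepsilon))$. Later schemes [3, 4, 7] treat several components and improve the dependence on the input size; see [9] for a recent account. To our knowledge, no published scheme has an exponent below one. We address two questions:

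(A) how small can the exponent of $1/\varepsilon$ be made?

(B) what prevents it from being smaller?

For (A), Theorem 6.1 gives a randomized method that, for every data set and every $\mu\ge0$, returns a $(1+\varepsilon)$-approximate solution in time

$$\mathrm{poly}(n,d)+\exp\big(\tilde O(\varepsilon^{-2/5})\big).$$

We use real arithmetic throughout, and count eigendecompositions and convex programs as exact polynomial-time steps. Bit complexity is not analyzed. For (B), Theorem 7.1 shows that any smaller exponent would refute a standard average-case conjecture on tensor PCA (Assumption 1). Both results concern a single component.

The exponent arises as follows. With a time budget of $\exp(\tilde O(t))$, guessed coordinate steps either solve the problem or reduce it to a nonnegative quartic form. If the third derivative of this form has Frobenius norm $F$ on the current search ellipsoid, we construct a Gaussian vector whose expected error $\delta$ is about $F/t$. Conversely, a Gaussian vector with error $\delta$ determines a new ellipsoid on which $F^2$ is at most about $\delta/\sqrt t$. Alternating the two steps drives $\delta$ to about $t^{-5/2}$.

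Several ingredients have precedents. The dual problem of Section 3 underlies iteratively reweighted PCA [13], and guessing data directions is the idea of [16]. Guessing a Gaussian vector correlated with the optimum is due to Khot and Naor [11]. Removing the large components of a tensor is in the spirit of [8]. Replacing a solution by a distribution of small covariance is inspired by [1, 6]. Data points serve as test vectors for quartic forms in [10], and the positivity argument in Lemma 5.2 is a variant of Schoenberg's [15].

**Paper Layout.** Section 2 collects the probabilistic tools. Section 3 presents the dual problem and the coordinate stage, and Section 4 derives the quartic form. The two main estimates are proved in Section 5 and combined into a method in Section 6. Section 7 contains the lower bound.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\lambda_j(\cdot)$ is the $j$th largest eigenvalue. For $B\succeq0$, we write $B^+$ for the pseudoinverse and $\mathcal E(B)=\{B^{1/2}u:\|u\|\le1\}$.

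A form is identified with its symmetric tensor $R$. Contractions with vectors or matrices are written $R[u]$, $R[u,v]$, $R[M]$, and so on. We set $\|R\|_\flat=\max_{\|u\|=1}\|R[u]\|_F$. The Frobenius norm of the form $u\mapsto R(B^{1/2}u)$ is denoted by $\|R\|_B$; it is monotone in $B$.

The integer $t$ is larger than an absolute constant. The relation $A\lesssim A'$ means $A\le(\log t)^CA'$ for an absolute constant $C$; for matrices it refers to the semidefinite order.

## 2 Prelude on Guessing and Gaussian Vectors

### 2.1 Guessing

A *guess of cost $k$* is a random choice that has a prescribed property with probability at least $e^{-k}$, given that the earlier guesses succeeded. Costs add. A polynomial-time procedure of total cost $\tilde O(t)$ is run $\exp(\tilde O(t))$ times, and the best output is kept. Runs in which a step is undefined or infeasible are discarded.

We use three kinds of guesses.

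- An element of a list of size $t^{O(1)}$ costs $O(\log t)$.
- A vector of norm $t^{O(1)}$ in a known $O(t)$-dimensional space, up to an error $t^{-O(1)}$, costs $O(t\log t)$.
- Let $g$ be standard Gaussian and suppose that $\mathbb P(u+g\in A)\ge1/2$. The Cauchy–Schwarz inequality gives $\mathbb P(g\in A)\ge e^{-\|u\|^2}/4$. Thus a typical value of $u+g$ costs $\|u\|^2+2$, in any dimension.

### 2.2 Known estimates

Let $M_i$ be $p\times q$ matrices, and put $v=\max\{\|\sum M_iM_i^T\|,\|\sum M_i^TM_i\|\}$. By [18, Theorem 4.1.1],

$$\mathbb P\big(\|\textstyle\sum g_iM_i\|\ge\tau\big)\le(p+q)e^{-\tau^2/(2v)}.$$

Taking the $M_i$ to be the slices of a tensor gives the following lemma.

**Lemma 2.1.** *Let $g$ be standard Gaussian in $\mathbb R^k$, $k\ge2$. The following bounds hold with probability $0.99$, and in every fixed $L^p$ norm.*

*(a) For a symmetric 3-tensor $C$, $\ \|C[g]\|=O(\sqrt{\log k})\,\|C\|_\flat$.*

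*(b) For a symmetric 4-tensor $R$, $\ \|R[g]\|_\flat=O(\sqrt{\log k})\max\{\|R\|_\flat,\|R\|_\sharp\}$, where $\|R\|_\sharp$ is the norm of $R$ as an operator on symmetric matrices with the Frobenius norm.*

If $w$ is Gaussian with mean $v$ and covariance $\Sigma$, and $A,A'$ are symmetric, then

$$\mathbb E[(w^TAw)(w^TA'w)]=\mathbb E[w^TAw]\,\mathbb E[w^TA'w]+4v^TA\Sigma A'v+2\,\mathrm{tr}(A\Sigma A'\Sigma).\tag{2.1}$$

Gaussian moments are polynomials in $(v,\Sigma)$, so they make sense for every symmetric $\Sigma$. We then speak of a *formal* Gaussian vector. Identity (2.1) remains valid, and the means and covariances of independent summands still add.

**Theorem 2.1** (a special case of [20])**.** *Given $n$ points, a polynomial-time algorithm finds, with probability $0.9$, a weighted subset of $\varepsilon^{-O(1)}$ points that preserves the sum of distances to every line through the origin within a factor $1\pm\varepsilon$.*

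## 3 Problem Formulation and Duality

We will take $t\ge\varepsilon^{-2/5}$. Apply Theorem 2.1 to the points $(\bar a_i,\mu)\in\mathbb R^{d+1}$ and pass to the span of the remaining $\bar a_i$. We may then assume that $n,d\le t^{O(1)}$.

Put $a_i=\bar a_i/(\|\bar a_i\|^2+\mu^2)^{1/2}$, so that $\|a_i\|\le1$. After scaling, the problem is

$$f^*=\min_{\|x\|=1}\Big\{f(x)\equiv\mathbb E\sqrt{1-\langle a,x\rangle^2}\Big\},$$

where $a$ is a random data point. Fix a minimizer $x^*$ and define

$$z=\langle a,x^*\rangle,\qquad \rho=\sqrt{1-z^2},\qquad S=\mathbb E\,aa^T,\qquad Q(x)=\mathbb E\langle a,x\rangle^4 .$$

The function $-f$ is convex in $xx^T$, and we form the Toland dual in this variable. For positive numbers $r$, one for each data point, let $W=\mathbb E\,aa^T/r$. Every unit vector $x$ satisfies

$$f(x)=\tfrac12\mathbb E(r+1/r)-\tfrac12x^TWx-\tfrac12\mathbb E\big(r-\sqrt{1-\langle a,x\rangle^2}\big)^2/r.\tag{3.1}$$

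The dual objective is $q(r)=\frac12\mathbb E(r+1/r)-\frac12\lambda$, where $\lambda=\lambda_1(W)$. A leading eigenvector $x$ of $W$ has $f(x)\le q(r)$. Writing $\Delta=\mathbb E(r-\rho)^2/r$ and evaluating (3.1) at $x^*$, we obtain

$$q(r)-\Delta/2\le f^*\le q(r),\qquad x^{*T}(\lambda I-W)x^*\le\Delta.\tag{3.2}$$

For a unit vector $h$, let $s$ be the sine of its angle with $x^*$. We choose the sign of $x^*$ so that $\langle h,x^*\rangle\ge0$. Put $\eta=1/(2\sqrt t)$.

> **The Coordinate Stage**
>
> **Initialization.** Guess a data point with the least $\rho$, and set $h=a/\|a\|$.
>
> **General Step.** While $s>t^{-3}f^*$ (the stopping time is guessed):
>
> (a) guess $\alpha\ge0$ with $0\le\langle h,x^*\rangle-\alpha\le\eta s^2$, and set $c=\alpha h$, $\ y=\langle a,c\rangle$, $\ r=\sqrt{1-y^2}$;
>
> (b) list the normalized projections onto $h^\perp$ of the data points, together with an orthonormal basis of the projection onto $h^\perp$ of the span of the top $\min\{t,d\}$ eigenvectors of $W$;
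>
> (c) if a listed $w$ has $|\langle w,x^*\rangle|\ge\eta s$, guess it and rotate $h$ in $\mathrm{span}\{h,w\}$ so that $s$ shrinks by a factor $1-\eta^2/4$. Otherwise stop.

**Lemma 3.1.** *The coordinate stage has cost $\tilde O(t)$. Either it yields a unit vector with $f\le(1+4t^{-5/2})f^*$, or it stops with*

$$f^*\ge\tfrac12,\qquad t^{-3/2}\le\lambda\le3/t,\qquad \mathrm{tr}\,W\le2,\qquad\lambda_1(S)\ge\lambda/2,$$

$$|z-y|\le r/\sqrt t,\qquad\rho\ge r/2,\qquad\mathbb E(y^4+z^4)/r=O(\lambda/t).$$

*Proof.* We always have $f(h)\le f^*+s$, and initially $s\le f^*$. Hence $f_0=\min_if(a_i/\|a_i\|)$ lies in $[f^*,2f^*]$. During the loop, $t^{-3}f_0/2\le s\le f_0$.

In step (a), it suffices to choose $1-\alpha$ among the $t^{O(1)}$ powers of $1+\eta$ in $[t^{-6}f_0^2/8,\,2f_0^2]$. In step (c), the best rotation has angle at most $\pi f_0/2$ and leaves a sine of at most $s\sqrt{1-\eta^2}$. A grid of mesh $t^{-5}f_0$ therefore suffices. There are $O(t\log t)$ steps, which gives the stated cost. If $s\le t^{-3}f^*$ is reached, then $h$ is the required vector.

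Suppose that the stage stops in step (c). Both $s$ and the norm of the projection of $a$ onto $h^\perp$ are at most $r$. Therefore

$$|z-y|\le\eta sr+\eta s^2\le sr/\sqrt t,\qquad |r-\rho|=\frac{|z^2-y^2|}{r+\rho}\le \frac{s|z+y|}{\sqrt t}.$$

It follows that $\rho\ge r/2$ and $\Delta\le4s^2\lambda/t$.

We claim that $d>t$ and $\lambda_{t+1}(W)\ge(1-16/t)\lambda$. If not, (3.2) puts $x^*$ within distance $s/2$ of the span of the eigenvectors used in step (b). One of the listed basis vectors then has $\langle w,x^*\rangle^2\ge3s^2/(4t)$, a contradiction.

Since $\mathrm{tr}\,W\le\mathbb E\,1/r=\mathbb E\,r+c^TWc\le1+\lambda$, the claim gives $\lambda\le3/t$. The matrix $W-S$ is positive semidefinite with trace at most $\mathbb E\,y^2/r\le\lambda$. Weyl's inequality then gives $\lambda_1(S)\ge(1-17/t)\lambda$. By (3.2),

$$1+\tfrac12\mathbb E(1-r)^2/r-\lambda/2-2\lambda/t\ \le\ f^*\ \le\ 1-\lambda_1(S)/2 .$$

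Thus $f^*\ge1/2$. As $1-r\ge y^2/2$, also $\mathbb E\,y^4/r=O(\lambda/t)$. The bound on $\mathbb E\,z^4/r$ follows from $z^4\le8y^4+8(z-y)^2/t$ and $\mathbb E(z-y)^2/r\le4\lambda$.

Finally, if $\lambda<t^{-3/2}$, a leading eigenvector of $W$ has $f\le f^*+2t^{-5/2}$. ∎

From now on, $c,y,r,W$ and $\lambda$ are as in the second alternative of Lemma 3.1. Since $f^*\ge1/2$, an additive error bound is enough.

## 4 Reduction to a Nonnegative Quartic Form

Let $\tilde S=\mathbb E(1/r-y^2/2)aa^T$. Then $S\preceq\tilde S\preceq W$.

**Lemma 4.1.** *At cost $O(\log t)$ one obtains $\nu\in[2\lambda,5\lambda]$ such that*

$$N=\nu I-4\tilde S,\qquad G(x)=\|x\|^2\,x^TNx-Q(x)$$

*have the following properties.*

*(a) $G\ge0$ on $\mathbb R^d$, $\ N\succeq0$, and $f(x)\le f^*+G(x)/8$ for every unit vector $x$.*

*(b) $G(x^*)=O(t^{-3})$ and $x^{*T}Nx^*=O(\nu/t)$.*

*Proof.* The second derivative of $\sqrt{1-u}$ is at most $-1/4$. Hence

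$$\sqrt{1-u}\le r-\frac{u-y^2}{2r}-\frac{(u-y^2)^2}8\qquad(0\le u\le1).\tag{4.1}$$

Put $u=\langle a,x\rangle^2$ and average. On the unit sphere, this gives

$$f(x)\le\phi(x)\equiv\phi_0-\tfrac12x^T\tilde Sx-\tfrac18Q(x),$$

where $\phi_0$ is a known constant.

At $u=z^2$, the slack in (4.1) equals $\frac18(z^2-y^2)^2\big((1-\xi)^{-3/2}-1\big)$ for some $\xi$ between $y^2$ and $z^2$. By Lemma 3.1, this is $O\big((y^4+z^4)/(tr)\big)$. Thus $\phi(x^*)=f^*+O(t^{-3})$.

Guess $\underline f\in[f^*-t^{-3},f^*]$ and set $\nu=8(\phi_0-\underline f)$. On the sphere $G=8(\phi-\underline f)$, which proves (a) and the bound on $G(x^*)$. Moreover,

$$x^{*T}Nx^*=G(x^*)+Q(x^*)=O(\lambda/t).$$

This gives $\nu\le5\lambda$, while $N\succeq0$ gives $\nu\ge4\lambda_1(S)\ge2\lambda$. ∎

In particular, $S\preceq\nu I$ and $t^{-3/2}\le\nu\le15/t$. The next lemma provides the first search ellipsoid. Define

$$\zeta=1+\sqrt t\,|y|.$$

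**Lemma 4.2.** *At cost $\tilde O(t)$ one obtains $B_0\succeq B_1\succeq0$ and $x_1\in2\mathcal E(B_0)$ such that, with $\Omega=\mathrm{range}(B_1)$, the following hold.*

*(a) Some $\bar x\in x_1+\mathcal E(B_1)$ satisfies $G(\bar x)=O(t^{-3})$ and $\|\bar x-x^*\|=O(t^{-3/4})$.*

*(b) $B_0$ commutes with $N$ and has rank at most $2t^2$. Its nonzero eigenvalues are at least $t^{-2}/15$, and*

$$\|B_0\|\lesssim1,\qquad \mathrm{tr}\,B_0\lesssim1/\nu,\qquad\|B_0N\|\lesssim\nu/t,\qquad\|B_0N\|_F\lesssim\sqrt\nu/t .$$

*(c) $\|G\|_{B_0}\lesssim1/t$, and $\|G[w]\|_{B_0}\lesssim t^{-3/2}$ for all $w\in\mathcal E(B_1)$.*

*(d) $\mathbb E\,\zeta^4=O(1)$, and $\mathbb E\,\zeta^2\langle a,w\rangle^2=O(\nu)\|w\|^2$ for all $w\in\Omega$.*

*Proof.* Work in an eigenbasis of $\tilde S$, with eigenvalues $\sigma_j$, and put $N_j=\nu-4\sigma_j$. For $\sigma\le\nu/8$, let $x_\sigma$ be the part of $x^*$ on the coordinates with $\sigma_j\le\sigma$. By convexity,

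$$Q(x^*-x_\sigma)\ge Q(x^*)-4\,\mathbb E\,z^3\langle a,x_\sigma\rangle\ge Q(x^*)-4\sqrt{\sigma Q(x^*)}\,\|x_\sigma\|.$$

Consequently,

$$0\le G(x^*-x_\sigma)\le G(x^*)-\tfrac\nu2\|x_\sigma\|^2+O\big(\sqrt{\nu\sigma/t}\big)\|x_\sigma\|.$$

So both $\nu\|x_\sigma\|^2$ and $G(x^*-x_\sigma)$ are $O(t^{-3}+\sigma/t)$. The point $\bar x=x^*-x_{t^{-2}}$ therefore satisfies the two estimates in (a).

Set $\beta_j=\min\{1,\sigma_j/(tN_j)\}$ if $\sigma_j>t^{-2}$, and $\beta_j=0$ otherwise. Then

$$\sum_{\beta_j>0}\bar x_j^2/\beta_j\le1+t\sum_{\beta_j>0}\bar x_j^2N_j/\sigma_j=O(\log t).$$

Indeed, the terms with $\sigma_j>\nu/8$ contribute $O(1)$ by Lemma 4.1(b). Each remaining dyadic range of $\sigma_j$ contributes $O(1)$ by the bound on $\|x_\sigma\|$.

Take $B_0=C(\log t)\,\mathrm{diag}(\beta_j)$, with $C$ large enough that $\bar x=B_0^{1/2}u$ for some $u\in\mathrm{range}(B_0)$ with $\|u\|\le1$. Part (b) follows from $\beta_j\le8\sigma_j/\nu$, $\ \beta_jN_j\le\sigma_j/t$, $\ \sigma_j\le\nu/4$ and $\sum\sigma_j\le2$.

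Part (b) and $G\ge0$ imply that

$$0\le G(x),\,Q(x)\lesssim t^{-2}\qquad\text{for }x\in\mathcal E(B_0).\tag{4.2}$$

Hence $\|Q\|_{B_0}^2=\mathbb E\,Q(B_0a)\lesssim t^{-2}$. The form $\|x\|^2x^TNx$ has $B_0$-norm at most $\|B_0\|_F\|B_0N\|_F\lesssim1/t$. This proves the first bound in (c).

Let $\Pi$ project onto the part of $\mathrm{range}(B_0)$ that is orthogonal to

- the top $t$ right singular vectors of $u\mapsto G[B_0^{1/2}u]$, where the image carries the norm $\|\cdot\|_{B_0}$;
- the vectors $B_0^{1/2}w$, where $w$ ranges over the top $t$ eigenvectors of $\mathbb E\,y^2aa^T$.

Set $B_1=B_0^{1/2}\Pi B_0^{1/2}$. The first condition completes (c). Since $\mathbb E\,y^2\le\lambda$, the second gives $\mathbb E\,y^2\langle a,w\rangle^2\le\lambda\|w\|^2/t$ on $\Omega$. Together with $\mathbb E\,y^4=O(t^{-2})$, this proves (d).

Finally, guess $(I-\Pi)u$ within $t^{-10}$, and let $x_1$ be the image of the guess under $B_0^{1/2}$. Replacing $\bar x$ by $x_1+B_0^{1/2}\Pi u$ completes (a). ∎

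We call $\bar x$ the *target*. It will be moved $O(\log t)$ more times, each time by an element of $O(t^{-10})\,\mathcal E(B_1)$. Throughout, it satisfies

$$G(\bar x)=O(t^{-3}),\qquad\|\bar x\|^2\ge\tfrac12,\qquad\max_i|\langle a_i,\bar x-c\rangle|\le\tfrac2{\sqrt t},\qquad\bar x\in\mathcal R\equiv x_1+2\mathcal E(B_1).\tag{4.3}$$

If $\dim\Omega<t$, the target can be guessed directly. We therefore assume that $\dim\Omega\ge t$.

## 5 Gaussian Vectors and Third Derivatives

### 5.1 From a small third derivative to a good Gaussian vector

A *moment pair* is a pair $(m,M)$ with $M\succeq mm^T$, viewed as $(\mathbb E\,u,\ \mathbb E\,uu^T)$. The expectation of a quadratic in $u$ is an affine function of the pair.

**Lemma 5.1.** *Let $P$ be a polynomial of degree at most four in $t^{O(1)}$ variables, with quartic part $R$. Let $\bar u$ be an unknown point with $\|\bar u\|\le1$. Suppose that $P\le\delta$ within distance $t^{-10}$ of $\bar u$, and that*

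$$\|R\|_F\le\delta t^{3/2},\qquad\|R\|_\flat\le\delta t,\qquad\|\nabla^3P(\bar u)\|_F\le\delta t .$$

*At cost $\tilde O(t)$ one obtains a set $\mathcal K$ of moment pairs with $\mathrm{tr}\,M\le2$, described by linear matrix inequalities, with the following properties.*

*(a) After $\bar u$ is moved by at most $t^{-10}$, the pair $(\bar u,\bar u\bar u^T)$ belongs to $\mathcal K$.*

*(b) If a Gaussian vector $u$ has its moment pair in $\mathcal K$ and $\|\mathrm{Cov}(u)\|\lesssim1/t$, then $\mathbb E\,P(u)\lesssim\delta$.*

*Proof.* Replace $P(u)$ by $(t/\delta)P(u/\sqrt t)$. The hypotheses become

$$\|\bar u\|^2\le t,\qquad\|R\|_F\le\sqrt t,\qquad\|R\|_\flat\le1,\qquad\|\nabla^3P(\bar u)\|_F\le\sqrt t,$$

with $P\le t$ near $\bar u$. In (b), we now have $\mathbb E\|u\|^2\le2t$ and $\|\mathrm{Cov}(u)\|\lesssim1$. We must show that $\mathbb E\,P(u)\lesssim t$.

*Step 1: removing large eigenvalues.* Diagonalize $R=\sum_j\gamma_jU_j\otimes U_j$ as an operator on symmetric matrices. Let $J=\{j:|\gamma_j|>1\}$, so that $|J|\le\sum_J|\gamma_j|\le t$. Since $\sum_j\gamma_j^2\|U_jw\|^2=\|R[w]\|_F^2$ for every $w$,

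$$\sum_{j\in J}|\gamma_j|U_j^2\preceq I.\tag{5.1}$$

Guess integers $k_j$ with $|\bar u^TU_j\bar u-k_j|\le1$, and put

$$P'(u)=P(u)-3\sum_{j\in J}\gamma_j(u^TU_ju-k_j)^2 .$$

The quartic part $R'$ of $P'$ is $R$ minus three index permutations of $\sum_J\gamma_jU_j\otimes U_j$. Thus $\|R'\|_F\le4\sqrt t$, $\ \|R'\|_\flat\le4$ and $\|\nabla^3P'(\bar u)\|_F=O(\sqrt t)$. For symmetric $A$,

$$R'[A,A]=\sum_{j\notin J}\gamma_j\langle U_j,A\rangle^2-2\sum_{j\in J}\gamma_j\,\mathrm{tr}(U_jAU_jA).$$

As $|\mathrm{tr}(UAUA)|\le\mathrm{tr}(U^2A^2)$, inequality (5.1) gives $\|R'\|_\sharp\le3$.

We include in $\mathcal K$ the constraints $|\mathbb E\,u^TU_ju-k_j|\le2$. By (2.1) and (5.1), they imply that $|\mathbb E(P-P')(u)|\lesssim t$ for the Gaussian vectors in (b). The same bound holds at $\bar u$. It remains to treat $P'$.

*Step 2: choosing an origin.* By Lemma 2.1(b), we can guess $y_1=\bar u+g_1$ with $\|R'[g_1]\|_\flat\lesssim1$ and $\|R'[g_1]\|_F=O(\sqrt t)$. The known tensor

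$$\nabla^3P'(y_1)=\nabla^3P'(\bar u)+24R'[g_1]$$

has Frobenius norm $O(\sqrt t)$. Let $E$ be the span of the top $t$ right singular vectors of $w\mapsto\nabla^3P'(y_1)[w]$. From here on, all tensors are restricted to $E^\perp$. There, $\|\nabla^3P'(y_1)\|_\flat=O(1)$, and so $\|\nabla^3P'(\bar u)\|_\flat\lesssim1$.

Guess the component of $\bar u$ in $E$, and move $\bar u$ by the rounding error so that the guess is exact. In the now known affine space $\bar u+E^\perp$, find a point $u_0$ with

$$\|u_0\|^2\le2t,\qquad\|\nabla^3P'(u_0)\|_\flat\lesssim1 .$$

This is a convex feasibility problem, and $\bar u$ is a solution. For $w\in E^\perp$, write

$$P'(u_0+w)=P_2(w)+C(w)+R'(w),$$

where $P_2$ has degree at most two and $C$ is a cubic form. With $\bar w=\bar u-u_0$, we have $\|C\|_\flat\lesssim1$ and $\|R'[\bar w]\|_\flat\lesssim1$. The second bound holds because $24R'[\bar w]=\nabla^3P'(\bar u)-\nabla^3P'(u_0)$.

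*Step 3: matching two matrices.* Guess $y_2=\bar w+g_2$ and $y_3=\bar w+g_3$ such that $Z_1=C[y_2]$ and $Z_2=R'[y_2,y_3]$ satisfy

$$\|Z_1-C[\bar w]\|\lesssim1,\qquad\|Z_2-R'[\bar w,\bar w]\|\lesssim1 .$$

This event is typical, by Lemma 2.1 applied to $C$, $R'[\bar w]$ and $R'[g_2]$.

We complete $\mathcal K$ by requiring that $u=u_0+w$, where $w\in E^\perp$ has a moment pair $(m,M)$ with

$$\|C[m]-Z_1\|\lesssim1,\qquad\|R'[M]-Z_2\|\lesssim1,\qquad\|R'[m]\|_\flat\lesssim1,\qquad\mathbb E\,P_2(w)+\langle Z_1+Z_2,M\rangle\lesssim t .$$

The point $\bar w$ satisfies these constraints, which proves (a).

Let $w$ be Gaussian as in (b), with covariance $X$. Then $\mathrm{tr}\,M=O(t)$ and $\|m\|,\|X\|_F\lesssim\sqrt t$. We have

$$\mathbb E\,C(w)=\langle C[m],M\rangle+2\langle C[m],X\rangle,$$

$$\mathbb E\,R'(w)=\langle R'[M],M\rangle+4\langle R'[m,m],X\rangle+2R'[X,X].$$

The three terms containing $X$ are $\lesssim t$ in absolute value, by the bounds on $\|C\|_\flat$, $\|R'[m]\|_\flat$ and $\|R'\|_\sharp$. The other two terms differ from $\langle Z_1,M\rangle$ and $\langle Z_2,M\rangle$ by $\lesssim t$. Hence $\mathbb E\,P'(u)\lesssim t$. ∎

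### 5.2 From a good Gaussian vector to a small third derivative

The converse uses the special form of $G$: it is nonnegative, and $Q$ is an average of fourth powers.

**Definition 5.1** (good Gaussian vector)**.** Let $\delta\ge t^{-5/2}$. A Gaussian vector $x$ with mean $m$ and covariance $X$ is **$\delta$-good** if $\mathbb E\,G(x)\lesssim\delta$ and

$$m\in O(1)\,\mathcal E(B_0),\qquad\max_i|\langle a_i,m-c\rangle|\le2/\sqrt t,$$

$$\mathrm{range}(X)\subseteq\Omega,\qquad X\lesssim B_0/t,\qquad\mathrm{tr}(B_0^+X)\lesssim1 .$$

**Lemma 5.2.** *Let $x$ be $\delta$-good. Let $\Pi_j$ be $O(\log t)$ mutually orthogonal projectors of ranks $d_j\gtrsim t$. Suppose that $L=\sum_j\ell_j\Pi_j$, with $0\le\ell_j\le1$, satisfies*

$$\sum_j\ell_j^2\,(\nu+1/d_j)\,\Pi_j\preceq X.\tag{5.2}$$

*Then $\|Q[m]\|_L^2\lesssim\delta/\sqrt t$.*

*Proof.* For a data point $a$, define

$$v=La,\qquad Y=\sum_j\frac{\|\Pi_jv\|^2}{d_j}\,\Pi_j .$$

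Then $\mathrm{tr}\,Y=\|v\|^2\le1$. Condition (5.2) gives $Y\preceq X$ and $\nu L^2\preceq X$. By Lemma 4.2(b), $\|N^{1/2}XN^{1/2}\|\lesssim\nu/t^2$ and

$$\|X\|\lesssim t^{-1},\quad\mathrm{tr}(NX)\lesssim t^{-2},\quad\|N^{1/2}m\|\lesssim t^{-1},\quad\|N^{1/2}v\|\lesssim t^{-1},\quad\|N^{1/2}Y\|_F\lesssim t^{-3/2}.\tag{5.3}$$

The last bound uses $Y^2\preceq\|X\|X$. By Lemma 4.2(d),

$$\mathbb E_a\,\zeta^2vv^T\preceq O(1)X,\qquad\mathbb E_a\,\zeta^2Y\preceq O(1)X.\tag{5.4}$$

We shift the mean of $x$ along $v$ and remove an equal amount of variance. Let $w$ be an independent formal Gaussian vector with mean $v$ and covariance $-Y$. For $|\tau|\le1$, the vector $x+\tau w$ has covariance $X-\tau^2Y\succeq0$, so it has the moments of a true Gaussian vector. Therefore

$$\mathbb E\,G(x+\tau w)=c_0+c_1\tau+c_2\tau^2+c_3\tau^3+c_4\tau^4\ge0 .$$

Here $c_0=\mathbb E\,G(x)\lesssim\delta$, and the other coefficients depend on $a$. Nonnegativity at $\pm\tau$ and $\pm\tau/2$ lets us eliminate $c_1$:

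$$\tfrac34|c_3|\tau^3\le3c_0+\tfrac32c_2\tau^2+\tfrac98c_4\tau^4\qquad(0\le\tau\le1).$$

Taking $\tau=1/\zeta$ gives

$$\zeta|c_3|\le4c_0\zeta^4+2\zeta^2c_2+\tfrac32c_4 .\tag{5.5}$$

We bound the average of the right-hand side from above. Its first term contributes $\lesssim\delta$ by Lemma 4.2(d).

*The quadratic coefficient.* We have $c_2=\langle H,vv^T-Y\rangle$, where $H=6\,\mathbb E\,G[x,x]$. Let $Z=\mathbb E_a\,\zeta^2(vv^T-Y)/C$, where $C$ is a large constant. Then $\mathrm{tr}\,Z=0$. By (5.4), $Z$ is a difference of two matrices between $0$ and $X$. In particular, $X-Z\succeq0$ and $Z^2\preceq4\|X\|X$.

Average $G$ over the Gaussian vector with mean $m$ and covariance $X-Z$. By (2.1),

$$0\le c_0-\langle H,Z\rangle+2\,\mathrm{tr}(NZ^2)-3\,\mathbb E(a^TZa)^2 .$$

Since $\mathrm{tr}(NZ^2)\lesssim t^{-3}$, we conclude that $\mathbb E_a\,\zeta^2c_2\lesssim\delta$.

*The quartic coefficient.* As $\mathbb E_w[w^Tw]=0$, identity (2.1) gives

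$$c_4=-4v^TYNv+2\,\mathrm{tr}(YNY)-\mathbb E_w\,Q(w).$$

The first two terms are $\lesssim t^{-5/2}$ by (5.3). We show that $\mathbb E_a\mathbb E_w\,Q(w)$ is almost nonnegative.

Put $b=L^{1/2}a$ and $V=\sum_j\|\Pi_jb\|^2\Pi_j/d_j$. Then $w=L^{1/2}\omega$, where $\omega$ is a formal Gaussian vector with mean $b$ and covariance $-V$. Primes denote independent copies. The number $\mathbb E\langle\omega,\omega'\rangle^4$ is the squared norm of the real tensor $\mathbb E\,\omega^{\otimes4}$, so it is nonnegative. Expanding the moments of $\omega'$, we get

$$\mathbb E\,Q(w)=\mathbb E\langle\omega,b'\rangle^4\ \ge\ \mathbb E\big[(\omega^TV'\omega)\ \omega^T(6b'b'^T-3V')\,\omega\big].$$

For fixed $a$ and $a'$, we have $\mathbb E_\omega[\omega^TV'\omega]=b^TV'b-\mathrm{tr}(VV')=0$. By (2.1), the right-hand side therefore equals

$$\mathbb E\big[-24\,(b^TV'Vb')\langle b,b'\rangle+12\,b^TV'VV'b+12\,b'^TVV'Vb'-6\,\mathrm{tr}(V^2V'^2)\big].$$

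The two middle terms are nonnegative. For the other two, note that $\|V\|,\|V'\|\lesssim1/t$ and $\mathrm{tr}\,V\le1$. Also, $\mathbb E\langle b,b'\rangle^2\le\nu$ and $\mathbb E\langle\Pi_jb,b'\rangle^2\le\nu$. These two terms are thus $\lesssim t^{-3}$ in absolute mean. Hence $\mathbb E_a\,c_4\lesssim t^{-5/2}$, and (5.5) yields

$$\mathbb E_a\,\zeta|c_3|\lesssim\delta.\tag{5.6}$$

*The cubic coefficient.* Write

$$p=\langle a,m\rangle,\qquad\alpha=\langle b,b'\rangle,\qquad\sigma=a'^TYa'=\sum_j\|\Pi_jb\|^2\|\Pi_jb'\|^2/d_j .$$

Direct expansion gives

$$c_3=2\langle m,v\rangle\big(v^TNv-\mathrm{tr}(NY)\big)-4m^T(YN+NY)v-4\,\mathbb E_{a'}\,p'(\alpha^3-3\alpha\sigma).$$

By (5.3), the first two terms are $\lesssim t^{-2}|\langle m,v\rangle|+t^{-5/2}$ in absolute value. By (5.4), $\mathbb E\,\zeta|\langle m,v\rangle|\lesssim t^{-1/2}$. Since $|p|\le2\zeta/\sqrt t$, inequality (5.6) now gives

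$$\mathbb E\,pp'(\alpha^3-3\alpha\sigma)\lesssim\delta/\sqrt t .$$

Finally, $\mathbb E\,pp'\alpha^3=\|Q[m]\|_L^2$, while

$$\mathbb E\,pp'\alpha\sigma=\sum_jd_j^{-1}\,\big\|\mathbb E\,p\,\|\Pi_jb\|^2\,b\big\|^2\le\sum_jd_j^{-1}\,\nu\,\mathbb E\,p^2\lesssim t^{-3}\le\delta/\sqrt t .$$

This proves the lemma. ∎

## 6 The Ellipsoid Refinement Method

### 6.1 Definition

The method maintains a point $x_0\in\mathcal R$, a matrix $B\preceq32B_1$ with range $\Omega$, and a number $\delta\ge t^{-5/2}$ such that

$$\bar x\in x_0+\mathcal E(B),\qquad\|G[\bar x]\|_B\le\delta t.\tag{6.1}$$

By Lemma 4.2(c), this holds for $(x_0,B)=(x_1,B_1)$ and some known $\delta\lesssim t^{-2}$.

Matrices in this section act on $\Omega$. Let $\Theta$ be the set of numbers $2^jt^{-10}\le1$ with $j=0,1,\dots$, and put $n_\theta(X)=\mathrm{tr}\,X(X+\theta I)^{-1}$. The constants $\kappa_1,\kappa_2$ below are sufficiently large fixed powers of $\log t$.

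> **The Ellipsoid Refinement Method**
>
> **Initialization.** Take $(x_0,B,\delta)$ as above.
>
> **General Step.** Repeat $\lceil\log_2\log_2t\rceil+2$ times.
>
> (a) Write $x=x_0+B^{1/2}u$ and $\bar x=x_0+B^{1/2}\bar u$. Apply Lemma 5.1 to $P(u)=G(x)$. Add to $\mathcal K$ the constraints $\mathbb E\|x\|^2\ge1/2$ and $|\langle a_i,\mathbb E\,x-c\rangle|\le2/\sqrt t$ for all $i$. Set $o=0$.
>
> (b) For a pair in $\mathcal K$, put $V=\mathbb E(u-o)(u-o)^T$ and $X=B^{1/2}VB^{1/2}+t^{-10}I$. Maximize over $\mathcal K$ the concave function
> $$\sum_{\theta\in\Theta}\log n_\theta(X)-\log\mathrm{tr}\,e^{tV}.$$
> Compute an orthonormal eigenbasis of the optimal $V$. If a basis vector or its negative, call it $w$, has $\langle w,\bar u-o\rangle>t^{-1/2}$, then guess it, add $w/\sqrt t$ to $o$, and repeat (b). Otherwise keep $X$ and $m=\mathbb E\,x$. The stopping time is guessed.
>
> (c) Let $P_\theta$ be the spectral projector of $X$ for the eigenvalues at least $\theta$, and let $K_\theta$ be its rank. Put
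> $$\Theta'=\{\theta\in\Theta:K_\theta\ge t\},\qquad B'=\sum_{\theta\in\Theta'}\theta K_\theta P_\theta .$$
> Guess $x'$ with $\bar x\in x'+\mathcal E(\kappa_1B')$.
>
> (d) Choose any $x_0\in\mathcal R\cap\big(x'+\mathcal E(\kappa_1B')\big)$, and update
> $$B\leftarrow2\big((4\kappa_1B')^{-1}+(16B_1)^{-1}\big)^{-1},\qquad\delta\leftarrow\kappa_2\,t^{-5/4}\sqrt\delta .$$
>
> **Output.** $x/\|x\|$, where $x$ is Gaussian with the last mean $m$ and covariance $X$.

By (4.3), (6.1) and Lemma 4.2(c), the hypotheses of Lemma 5.1 hold in step (a) once $\delta$ is multiplied by a power of $\log t$. The target satisfies the added constraints.

### 6.2 Analysis

The constants hidden in $\lesssim$ are the same in every iteration, because $x_0\in\mathcal R$ and $B\preceq32B_1$ throughout.

**Lemma 6.1.** *Step (b) is repeated $O(t)$ times. When it ends, the Gaussian vector with mean $m$ and covariance $X$ is $\delta$-good. The guess in step (c) has cost $\tilde O(t)$.*

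*Proof.* Put $e=\bar u-o$. Each update of $o$ reduces $\|e\|^2$ by at least $1/t$. This bounds the number of repetitions and keeps $\|o\|=O(1)$.

At the last maximizer, define

$$\Gamma=\frac{e^{tV}}{\mathrm{tr}\,e^{tV}},\qquad H=\sum_{\theta\in\Theta}\frac{\theta\,(X+\theta I)^{-2}}{n_\theta(X)} .$$

The stopping rule gives $e^T\Gamma e\le1/t$. We also have $\langle H,X\rangle\le|\Theta|$ and $t\langle\Gamma,V\rangle\ge t\|V\|-\log\dim\Omega$. The moment pair of $\bar u$ is feasible, and its matrix $V$ is $ee^T$. First-order optimality in the direction of this pair gives, with $\hat e=B^{1/2}e$,

$$\hat e^TH\hat e+t\|V\|\le|\Theta|+\log\dim\Omega+1\lesssim1.\tag{6.2}$$

Since $\mathrm{Cov}(u)\preceq V$, Lemma 5.1(b) applies to the Gaussian vector $u$ with the optimal moments. The matrix $X$ exceeds $B^{1/2}\mathrm{Cov}(u)B^{1/2}$ by

$$\Sigma=B^{1/2}(\mathbb E\,u-o)(\mathbb E\,u-o)^TB^{1/2}+t^{-10}I,\qquad\text{where }\ \mathrm{tr}(B_0^+\Sigma)\lesssim1/t .$$

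By (4.2) and polarization, adding $\Sigma$ to the covariance changes $\mathbb E\,G$ by $\lesssim t^{-3}$. The other conditions of Definition 5.1 follow from $\|V\|\lesssim1/t$, $\ \mathrm{tr}\,V=O(1)$, Lemma 4.2(b) and the constraints in $\mathcal K$.

By (6.2), the component of $\hat e$ on the eigenvalues of $X$ in $[\theta,2\theta)$ has squared norm

$$\lesssim\theta\,n_\theta(X)\le2\sum_{\theta'\in\Theta,\ \theta'\le\theta}\theta'K_{\theta'} .$$

For $\theta\in\Theta'$, the last sum is the eigenvalue of $B'$ on that eigenspace. The eigenspaces with $\theta\notin\Theta'$ have total dimension less than $t$. Guess the component of $\hat e$ on them within $t^{-5}$, and add it to $x_0+B^{1/2}o$ to obtain $x'$. Since $B'\succeq t^{-10}I$, we get $\bar x\in x'+\mathcal E(\kappa_1B')$. ∎

**Lemma 6.2.** *Step (d) restores (6.1).*

*Proof.* The vector $\bar x-x_0$ lies in $\mathcal E(4\kappa_1B')\cap\mathcal E(16B_1)$, and hence in the new $\mathcal E(B)$. Moreover, $B\preceq32B_1$ and $B\lesssim B'$.

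We next bound $\|Q[m]\|_{B'}$. Put $\beta_\theta=\theta K_\theta$ and $J=|\Theta'|$. Then $\beta_\theta\le\mathrm{tr}\,X\lesssim1$, and

$$\theta K_\theta^2\le(\mathrm{tr}\,X^{1/2})^2\le\mathrm{tr}\,B_0\cdot\mathrm{tr}(B_0^+X)\lesssim1/\nu.\tag{6.3}$$

Give each vector of an eigenbasis of $X$ an independent uniform label from $\Theta'$. Let $\Pi_\theta$ project onto the basis vectors that have label $\theta$ and eigenvalue at least $\theta$. These projectors are mutually orthogonal, and $\sum_\theta\theta\,\Pi_\theta\preceq X$. Except with probability $Je^{-t/(8J)}$, all their ranks satisfy $d_\theta\ge K_\theta/(2J)$.

On that event, (6.3) gives $\beta_\theta^2(\nu+1/d_\theta)\lesssim\theta$. Thus

$$L=\kappa^{-1}\sum_{\theta\in\Theta'}\beta_\theta\Pi_\theta$$

satisfies the hypotheses of Lemma 5.2 for some $\kappa\lesssim1$. On the exceptional event, we use the trivial bound $\|Q[m]\|_L\lesssim1$. Averaging over the labels gives $\mathbb E\|Q[m]\|_L^2\lesssim\delta/\sqrt t$.

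In the chosen basis,

$$\|Q[m]\|_L^2=\sum_{i,j,k}Q[m]_{ijk}^2\,L_{ii}L_{jj}L_{kk}.$$

The diagonal entries of $L$ are independent and nonnegative, and $\mathbb E\,L=B'/(J\kappa)$. By Jensen's inequality, each product has mean at least the product of the means. Therefore

$$\|Q[m]\|_{B'}^2\lesssim\delta/\sqrt t .$$

The tensor $G[m]+Q[m]$ is the symmetrization of $\frac12(m\otimes N+Nm\otimes I)$. By Lemma 4.2(b), its $B_0$-norm is at most

$$\|B_0^{1/2}m\|\,\|B_0N\|_F+\|B_0^{1/2}Nm\|\,\|B_0\|_F\lesssim\sqrt\nu/t\lesssim t^{-3/2}.$$

Also $\bar x-m\in O(1)\,\mathcal E(B_1)$, so $\|G[\bar x-m]\|_{B_0}\lesssim t^{-3/2}$ by Lemma 4.2(c). Altogether,

$$\|G[\bar x]\|_B\lesssim t^{-1/4}\sqrt\delta+t^{-3/2}\lesssim t\cdot t^{-5/4}\sqrt\delta ,$$

which is the second part of (6.1) for the updated $\delta$. ∎

**Theorem 6.1.** *In real arithmetic with exact eigenvalue and convex programming subroutines, there is a randomized algorithm with the following guarantee. For every instance of (SRPCA) and every $\varepsilon\in(0,1/2)$, it returns with probability at least $2/3$ a unit vector whose value is at most $1+\varepsilon$ times the optimal value. Its running time is*

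$$\mathrm{poly}(n,d)+\exp\big(\varepsilon^{-2/5}\log^{O(1)}(2/\varepsilon)\big).$$

*Proof.* By Lemma 3.1, we may assume that its second alternative holds. Write $\delta=\varrho\,t^{-5/2}$. Initially $\varrho\lesssim\sqrt t$, and each iteration replaces $\varrho$ by $\kappa_2\sqrt\varrho$. Hence $\varrho\lesssim1$ in the last iteration.

The final Gaussian vector has $\mathbb E\,G(x)\lesssim t^{-5/2}$ and $\mathbb E\|x\|^2\ge1/2$. Since $\mathbb E\|x\|^4\le3(\mathbb E\|x\|^2)^2$, the Paley–Zygmund inequality gives $\|x\|^2\ge1/4$ with probability at least $1/12$. By Markov's inequality, $G(x/\|x\|)\lesssim t^{-5/2}$ with probability at least $1/24$. Lemma 4.1(a) and $f^*\ge1/2$ turn this into a relative error $\lesssim t^{-5/2}$.

One run takes time $t^{O(1)}$ and has total cost $\tilde O(t)$. Choose $t=\varepsilon^{-2/5}\log^{O(1)}(2/\varepsilon)$ and repeat. Dividing $\varepsilon$ by a constant absorbs the error from Theorem 2.1. ∎

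## 7 A Conditional Lower Bound

In tensor PCA [14], one observes $Z=\beta v^{\otimes3}+Z_0$. Here $Z_0\in\mathbb R^{D\times D\times D}$ has independent standard Gaussian entries, and $v$ is uniform on $\{\pm D^{-1/2}\}^D$.

**Assumption 1.** *For no $\gamma<1$ can a randomized algorithm, in our model of computation, distinguish $\beta=0$ from $\beta=\sqrt D\log D$ with error probability $o(1)$ in time $\exp(O(D^\gamma))$.*

This assumption is unproved. It agrees with the best known algorithms [19] and with the low-degree lower bounds of [12]. The following reduction is unconditional.

**Lemma 7.1.** *Let $C$ be a symmetric 3-tensor on $\mathbb R^D$ with $\|C\|_\flat\le1$, and let $\Lambda=\max_{\|w\|=1}C(w)$. In randomized polynomial time, one can construct a centered instance of (SRPCA) in $\mathbb R^{D+1}$, with $\mu=0$, with the following property. With probability $1-o(1)$, its optimal value per data point, $F^*$, satisfies*

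$$\Lambda/\sqrt2-e_D\le8D\,(A_D-F^*)\le10\Lambda+e_D,$$

*where $A_D=D+\frac12+\frac1{16D}$ and $e_D=O\big(\sqrt{\log D/D}\big)$.*

*Proof.* Define $K\preceq I$ by $w^TKw=\|C[w]\|_F^2$. Let $\sigma$ be a uniform sign, let $g$ be standard Gaussian, and let $h\sim\mathcal N(0,I-K/2)$, all independent. Put

$$b=\tfrac1{\sqrt2}\big(g+\tfrac\sigma2\,C[gg^T-I]+h\big),\qquad\xi=\Big(\sigma\sqrt{1+\tfrac1{2D}},\ b\Big).$$

Given $\sigma$, the vector $b$ has mean zero and covariance $I$.

The data points will be copies of $\|\xi\|\xi$. For a unit vector $x=(x_0,w)$, write $z=\langle\xi,x\rangle$. The expected distance from a data point to the line spanned by $x$ is

$$F(x)=\mathbb E\|\xi\|^2-\tfrac12\mathbb E\,z^2-\tfrac18\mathbb E\frac{z^4}{\|\xi\|^2}-O\Big(\mathbb E\frac{z^6}{\|\xi\|^4}\Big).$$

As a function of the underlying standard Gaussian variables, $b$ has a Jacobian of norm at most $2+\|C[g]\|$. The Gaussian Poincaré inequality and Lemma 2.1(a) give $\mathrm{Var}\,\|\xi\|^2=O(D\log D)$.

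By hypercontractivity, every fixed $L^p$ norm of $z$ is $O(1)$, and every fixed $L^p$ norm of $\|\xi\|^2-D$ is $O(\sqrt{D\log D})$. In particular, the event $\|\xi\|^2<D/2$ has probability $O(D^{-10})$. Its contribution is negligible because $|z|\le\|\xi\|$. Hence

$$F(x)=D+\tfrac12+\tfrac1{2D}-\tfrac1{8D}\big(2x_0^2+\mathbb E\,z^4+O(e_D)\big).\tag{7.1}$$

Put $M=C[w]/2$. The third cumulant of $w^Tg+\sigma g^TMg$, given $\sigma$, is $\sigma(6w^TMw+8\,\mathrm{tr}\,M^3)$. Its fourth cumulant is $48(\|Mw\|^2+\mathrm{tr}\,M^4)$. It follows that

$$2x_0^2+\mathbb E\,z^4=\tfrac72-2\big(x_0^2-\tfrac12\big)^2+\sqrt2\,x_0\big(6w^TMw+8\,\mathrm{tr}\,M^3\big)+12\big(\|Mw\|^2+\mathrm{tr}\,M^4\big)+O(1/D).$$

By Banach's theorem, the trilinear norm of a symmetric tensor is attained on the diagonal. Thus $\|M\|\le\Lambda\|w\|/2$. Also $\|M\|_F\le\|w\|/2$ and $\Lambda\le1$. Up to $O(1/D)$, the right-hand side is therefore at most $7/2+10\Lambda$. When $x_0=1/\sqrt2$ and $\sqrt2\,w$ maximizes $C$, it is at least $7/2+\Lambda/\sqrt2$. With (7.1), this proves the stated bounds for $\min F$.

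Take $D^{10}$ independent copies of $\|\xi\|\xi$, together with their negatives. The loss of one point is at most $\|\xi\|^2$ and is $\|\xi\|^2$-Lipschitz in $x$. By hypercontractivity, $\|\xi\|^2\le D^2$ except with probability $\exp(-D^{\Omega(1)})$. Apply Hoeffding's inequality on a net of size $\exp(O(D\log D))$. With probability $1-o(1)$, the empirical mean differs from $F$ by $O(D^{-2})$ uniformly on the sphere. ∎

**Theorem 7.1.** *Suppose that Assumption 1 holds, and let $\gamma<2/5$. No randomized algorithm with running time $\mathrm{poly}(n,d)\exp(O(\varepsilon^{-\gamma}))$ finds a $(1+\varepsilon)$-approximate solution of (SRPCA) with probability $2/3$ for all instances and all $\varepsilon$. This holds even for centered data and $\mu=0$.*

*Proof.* Let $C$ be the symmetrization of $Z/(3D)$. We use two standard bounds, each valid with probability $1-o(1)$. Every $D\times D^2$ flattening of $Z_0$ has norm at most $2D$, and $\max_{\|w\|=1}|\langle Z_0,w^{\otimes3}\rangle|=O(\sqrt D)$.

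It follows that $\|C\|_\flat\le1$ under both hypotheses. If $\beta=0$, then $\Lambda=O(D^{-1/2})$. If $\beta=\sqrt D\log D$, then $\Lambda\ge\frac14D^{-1/2}\log D$.

Apply Lemma 7.1. Run the supposed algorithm $D$ times with $\varepsilon=D^{-5/2}$, and keep the best value. With probability $1-o(1)$, this determines $8D(A_D-F^*)$ within $O(D^{-1/2})$, which separates the two cases. The total time is $\mathrm{poly}(D)\exp(O(D^{5\gamma/2}))$. Since $5\gamma/2<1$, this contradicts Assumption 1. ∎
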